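# What Guard Bands Buy Under Strong Mixing: Sharp Rates for Doubly Robust Cross-Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal cross-fitting trains nuisance models on both sides of a held-out block, leaving a guard band on each side. It is justified under $\beta$-mixing. We determine what it achieves under strong mixing, with coefficients $\alpha(k)=O(k^{-r})$, $r>1$, for learners whose outputs are $s$-Hölder functions of $p$ covariates. When the two sides are pooled, root-$T$ inference from doubly robust pseudo-outcomes is guaranteed if and only if $s>p/2$. This is the condition needed with no sample splitting, and no guard band or mixing rate relaxes it. When each side is fitted separately and the pseudo-outcomes are averaged, the condition becomes $s>p/(4r+2)$, and no guard band is needed. Below the two thresholds, the worst-case errors have exact orders $T^{-s/p}$ and $T^{-(2r+1)s/p}$. Each lower bound uses a single stationary process and the true propensity score. Without smoothness, pooled cross-fitting can leave every conformity score unchanged while moving conformal intervals off the treatment effect.

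**Keywords:** cross-fitting, doubly robust estimation, strong mixing, guard bands, conformal prediction

## 1 Introduction

A doubly robust (DR) pseudo-outcome has bias bounded by a product of two nuisance errors, provided the fitted nuisances are independent of the observation at which they are evaluated. In a time series that independence is only approximate. Koukorinis and Silva (2026) therefore base their doubly robust adaptive conformal inference (DR-ACI) on guard bands: hold out a block, discard its neighbours, and train on everything else.

Their product-bias lemma assumes $\beta$-mixing. Its decoupling step, however, cites Theorem 1.1 of Rio (2017), a covariance inequality that requires only strong mixing. Strong mixing also gives a central limit theorem for the oracle pseudo-outcomes. So it is natural to ask whether guard bands work under strong mixing alone.

The answer depends on whether a single learner sees both sides of the block.

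- **(a) Pooling the sides gives no worst-case protection.** However fast the mixing and however wide the guard band, the learner can overfit the block as badly as if it had trained on it.
- **(b) Separating the sides multiplies the effective smoothness by $2r+1$.** This gain needs no guard band, and no guard band increases it.

> **Scope of Guarantees**
>
> - **What is studied:** the gap between the averages of cross-fitted and oracle DR pseudo-outcomes, beyond the product bias.
> - **What is guaranteed:** matching upper and lower rates, and exact thresholds for root-$T$ inference.
> - **What links to conformal intervals:** under strong mixing, consistent estimators do not make DR-ACI intervals contain the conditional effect.
> - **What is not claimed:** failure under $\beta$-mixing, or failure of any particular standard learner.

**Related work.** For independent data, cross-fitting removes complexity conditions on the learner (Chernozhukov et al., 2018). Semenova et al. (2023), Yu et al. (2026) and Ballinari and Wehrli (2026) extend this to buffered blocks under $\beta$-mixing. The last of these needs no rate for the $\beta$ coefficients. Our pooled lower bound shows that their $\beta$-mixing assumption cannot be replaced by strong mixing at any rate.

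Ciganovic et al. (2026) train on the longer side of each block without a buffer, pooling the sides for a central block. They assume that the resulting conditional bias is negligible; for one-sided fits, we derive negligibility from mixing and smoothness. Lunde (2019) justifies one-sided splitting for selection among finitely many models, under $\beta$-mixing or $\tau$-dependence.

Two classical results point towards a difficulty. Dehling (1983) showed that strong mixing gives no dimension-free coupling with an independent copy. Bradley (1986) constructed a $\rho$-mixing sequence determined by its remote past and future together. Lemma 2 is a two-observation version of Bradley's phenomenon. The pooled upper bound is a standard Hilbert-space argument (compare Rio, 2017, Chapter 8).

**Contributions.**

- *Main result:* sharp rates and thresholds for both ways of cross-fitting under strong mixing (Theorem 1 and Corollary 1).
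- A variance inequality for a function learned on one side of a block (Lemma 1).
- A stationary process that attains its exponent (Lemma 3).
- Validity under geometric mixing for learners with polynomially growing Lipschitz constants (Corollary 2), and a consequence for DR-ACI (Corollary 3).

## 2 Setup and Inferential Targets

### 2.1 Data and Causal Estimand

We observe $Z_t=(X_t,W_t,Y_t)$ for $t=1,\dots,T$, with $X_t\in[0,1]^p$, $W_t\in\{0,1\}$ and $Y_t=Y_t(W_t)\in[-1,1]$. The nuisance is $\theta=(e,\mu_0,\mu_1)$, where $e(x)=\mathbb P(W_t=1\mid X_t=x)$ and $\mu_w(x)=\mathbb E[Y_t\mid X_t=x,W_t=w]$.

**A1 (Unconfoundedness).** $W_t$ is independent of $(Y_t(0),Y_t(1))$ given $X_t$.

**A2 (Overlap).** $\eta\le e\le1-\eta$ for some $\eta\in(0,1/2)$.

The conditional average treatment effect (CATE) is then $\tau=\mu_1-\mu_0$. Its mean is denoted $\bar\tau$. The DR pseudo-outcome is
$$
\psi_\theta(z)=\mu_1(x)-\mu_0(x)+\frac{w\{y-\mu_1(x)\}}{e(x)}-\frac{(1-w)\{y-\mu_0(x)\}}{1-e(x)}.
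$$

### 2.2 Inferential Targets

Fix $K\ge3$ and divide the sample into $K$ consecutive blocks of length $b=T/K$. Let $P$ be the law of $Z_t$. For a possibly random function $f$, write
$$
Pf=\int f\,dP,\qquad S_B(f)=\sum_{t\in B}\{f(Z_t)-Pf\}.
$$
If block $B$ uses the fitted pseudo-outcome function $\hat\psi_B$, the average pseudo-outcome is
$$
\hat\tau_T=\frac1T\sum_{t=1}^T\psi_\theta(Z_t)+\frac1K\sum_BP(\hat\psi_B-\psi_\theta)+\Lambda_T,
\qquad
\Lambda_T=\frac1T\sum_BS_B(\hat\psi_B-\psi_\theta).
\tag{1}
$$
The first term is the oracle average. The second is the product bias, controlled by the usual inequality
$$
|P(\psi_{\hat\theta}-\psi_\theta)|\le\eta^{-1}\|\hat e-e\|_{L^2(P)}\sum_{w=0,1}\|\hat\mu_w-\mu_w\|_{L^2(P)}.
\tag{2}
$$
We call $\Lambda_T$ the *leakage*. It is the term that cross-fitting is meant to make $o_p(T^{-1/2})$.

### 2.3 Dependence and Regularity Assumptions

For a stationary process $(Z_t)_{t\in\mathbb Z}$, consider the past $\sigma(Z_t:t\le0)$ and the future $\sigma(Z_t:t\ge k)$. The coefficient $\alpha(k)$ is the largest absolute covariance between indicators of a past and a future event. The coefficient $\rho(k)$ is the largest correlation between square-integrable past and future variables. Always $\alpha(k)\le\rho(k)/4$.

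**A3 (Strong mixing).** $(Z_t)$ is strictly stationary, and $\alpha(k)\le C_\alpha k^{-r}$ for some $r>1$.

For $s>0$ and $L\ge1$, let $\mathcal C^s(L)$ be the Hölder ball on $[0,1]^p$. Its members have derivatives up to order $\lceil s\rceil-1$ bounded by $L$, and those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. A *learner* is any measurable function of the time-indexed training data, and may depend on $T$.

**A4 (Smoothness).** The true nuisance and all fitted nuisances lie in
$$
\Theta=\{(e,\mu_0,\mu_1)\in\mathcal C^s(L)^3:\eta\le e\le1-\eta\}.
$$

Put $\kappa=s/p$. Positive constants $c,C$ do not depend on $T$ or on the guard band. For random variables, $\|\cdot\|_2$ is the $L^2(\mathbb P)$ norm.

## 3 The Side-by-Side Method

### 3.1 Guard Bands

For a block $B$ and guard width $g$, let $I_B^-$ and $I_B^+$ be the sample indices more than $g$ steps before and after $B$. We allow any $g=g_T\ge0$ such that at least one block keeps $b$ or more training observations on each side. This includes $g=0$, and the choice $K=5$, $g=b$ of Koukorinis and Silva.

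Their scheme fits one nuisance $\hat\theta_B$ on $I_B^-\cup I_B^+$ and uses $\hat\psi_B=\psi_{\hat\theta_B}$. We call this *pooled* cross-fitting.

### 3.2 Algorithm

**Algorithm 1 (Side-by-side cross-fitting).** For each block $B$:

1. Fit $\hat\theta_B^-$ on $I_B^-$ and, separately, $\hat\theta_B^+$ on $I_B^+$. Skip an empty side.
2. Set
$$
\hat\psi_B=\frac{|I_B^-|\,\psi_{\hat\theta_B^-}+|I_B^+|\,\psi_{\hat\theta_B^+}}{|I_B^-|+|I_B^+|}.
$$

The two schemes use the same training observations. The upper bounds below also hold for any other deterministic convex weights, including the use of one side only.

## 4 Theory

### 4.1 Main Result

Set
$$
m=\begin{cases}1&\text{for pooled cross-fitting},\\2r+1&\text{for side-by-side cross-fitting}.\end{cases}
$$

**Theorem 1 (Sharp leakage rates).**

*(i) Upper bounds.* Under A1–A4,
$$
\|\Lambda_T\|_2\le
\begin{cases}CT^{-m\kappa},&m\kappa<1/2,\\CT^{-1/2}\log T,&m\kappa=1/2.\end{cases}
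$$
Suppose instead that $m\kappa>1/2$. If all fits are within $\varepsilon\le1$ of $\theta$, uniformly on the support of $X_t$, then
$$
\|\Lambda_T\|_2\le CT^{-1/2}\varepsilon^{1-1/(2m\kappa)}.
$$
If the fits are merely consistent in $L^2(P)$, then $\Lambda_T=o_p(T^{-1/2})$.

*(ii) Lower bounds.* For each scheme there are a process, not depending on $T$, and a learner satisfying A1–A4 such that $\hat e=e$, $\|\hat\mu_w-\mu_w\|_\infty\le T^{-m\kappa}$, and
$$
\mathbb P(\Lambda_T\le-cT^{-m\kappa})\to1
$$
for every permitted sequence of guard widths. For the pooled scheme, the process can be chosen with $\rho(k)\le a_k$ for any prescribed positive sequence $(a_k)$. For the side-by-side scheme, it has $\rho(k)\le\sqrt5\,k^{-r}$.

In part (ii) the product bias is exactly zero, yet the error is first order in the outcome-model error. Since the examples are $\rho$-mixing, the thresholds are also sharp under $\rho$-mixing.

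**Remark 1 (Origin of the factor $2r+1$).** Suppose the past holds one sign for each of $N$ covariate cells. A future stretch of length $T$ visits at most $T$ cells, so its correlation with the past can be as small as $\sqrt{T/N}$. This respects the mixing rate when $N=T^{2r+1}$. A Hölder function can reproduce all $N$ signs at amplitude $N^{-\kappa}$.

**Corollary 1 (Thresholds for root-$T$ inference).** Consider all processes and learners satisfying A1–A4 whose fits are $L^2(P)$-consistent, with the right side of (2) being $o_p(T^{-1/2})$. Let $v^2$ be the long-run variance of $\psi_\theta(Z_t)$. The limit $\sqrt T(\hat\tau_T-\bar\tau)\Rightarrow N(0,v^2)$ holds for all of them if and only if
$$
s>\frac p2\quad\text{(pooled)},\qquad\qquad s>\frac p{4r+2}\quad\text{(side-by-side)}.
$$

For example, take Lipschitz learners and $r=3$. Pooling is guaranteed to work with only one covariate. Side-by-side fitting is guaranteed with up to thirteen.

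**Corollary 2 (Geometric mixing).** Assume A1–A3 with $\alpha(k)\le Ce^{-ck}$. In place of A4, let the true and fitted nuisances be uniformly bounded, with propensities in $[\eta,1-\eta]$ and Lipschitz constants at most a fixed power of $T$. If every fit has $\mathbb E\|\hat\theta-\theta\|_{L^2(P)}^2=o(1/\log T)$, then side-by-side cross-fitting has $\Lambda_T=o_p(T^{-1/2})$.

By Theorem 1(ii), Corollary 2 is false for pooled cross-fitting, even with Lipschitz constant $1$, when $p\ge2$.

DR-ACI reports $\hat\tau(X_t)\pm\hat q_t$, where $\hat\tau$ is a fitted CATE. The half-width is an empirical quantile of the earlier scores $|\hat\psi_u-\hat\tau(X_u)|$, at a level updated as in Gibbs and Candès (2021).

**Corollary 3 (Failure of CATE containment).** Drop A4. For any positive sequence $(a_k)$, there are a process satisfying A1–A3 with $\rho(k)\le a_k$, and a bounded pooled learner, with the following properties.

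1. All nuisance and CATE errors are zero in $L^2(P)$.
2. The DR-ACI scores, half-widths and coverage indicators equal those of the oracle.
3. On every block with training data on both sides, no bounded DR-ACI interval contains $\tau(X_t)$.

The corollaries are proved in Appendix A.2.

### 4.2 Preliminaries

We use three published results.

**(F1) Covariance inequality** (Dehling and Philipp, 1982, Lemma 2.2). Let $\xi,\zeta$ be bounded random elements of a separable Hilbert space, whose $\sigma$-fields have strong mixing coefficient $\alpha$. Then
$$
|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le10\,\alpha\,\|\xi\|_\infty\|\zeta\|_\infty.
$$

**(F2) John's theorem** (John, 1948). An $N$-dimensional normed space carries a Euclidean norm $|\cdot|$ with $\|f\|\le|f|\le\sqrt N\|f\|$.

**(F3) Tensorisation** (Csáki and Fischer, 1963). For countably many independent pairs $(\xi_i,\zeta_i)$, the maximal correlation between $(\xi_i)_i$ and $(\zeta_i)_i$ is the supremum of the maximal correlations of the pairs.

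Both lower bounds have the *null marginal*. This means that $X_t$ is uniform on $[0,1]^p$, $U_t=2W_t-1$ is a fair sign, $Y_t=Y_t(0)=Y_t(1)$ is uniform on $[-1,1]$, and the three are independent. Thus A1 and A2 hold and $\theta=(1/2,0,0)$. A fit $\hat\theta=(1/2,f,f)$ gives
$$
\psi_{\hat\theta}(Z_t)-\psi_\theta(Z_t)=-2U_tf(X_t),\qquad P(\psi_{\hat\theta}-\psi_\theta)=0.
\tag{3}
$$

We take $f$ from a standard family of bump functions. At scale $j\ge1$, divide the cube into $N_j=4^{jp}$ cells of side $4^{-j}$. Let $c_j(x)$ be the cell containing $x$, and let $y_j(x)\in[0,1]^p$ be the rescaled position of $x$ in that cell. We identify the binary digits $0,1$ with the signs $-1,+1$.

Choose a nonzero smooth function $\varphi$ with values in $[0,1]$, compactly supported in the interior of the half-cube $\{y_1>1/2\}$. Extend it to the other half by $\varphi(y_1-1/2,y_2,\dots,y_p)=-\varphi(y)$. Then $\varphi(y)$ is $|\varphi(y)|$ times the first digit of $y_1$, and $|\varphi|$ does not depend on that digit. For $\sigma\in[-1,1]^{N_j}$, put
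$$
f_\sigma(x)=\sigma_{c_j(x)}\,\varphi(y_j(x)).
$$
The bumps have disjoint supports. By rescaling, there is a constant $c_0\in(0,1]$ such that
$$
c_0N_j^{-\kappa}f_\sigma\in\mathcal C^s(L)\quad\text{for all }j\text{ and }\sigma.
\tag{4}
$$

### 4.3 Lemma 1: A Variance Bound for One-Sided Fits

**Lemma 1.** Assume A3. Let $\Phi$ be a measurable map from a set of full $P$-measure into the unit ball of a separable Hilbert space. Let $\hat f(z)=\langle h,\Phi(z)\rangle$, where $h$ is random, $\|h\|\le R$ and $\sup_z|\hat f(z)|\le\varepsilon\le R$. Let $B$ be a block of length $b$.

(a) In all cases, $\|S_B(\hat f)\|_2\le C\sqrt b\,R$.

(b) If $h$ depends only on observations before $B$, or only on observations after $B$, then
$$
\|S_B(\hat f)\|_2\le C\sqrt b\;\varepsilon\,(R/\varepsilon)^{1/(2r+1)}.
$$
The constants depend only on $r$ and $C_\alpha$.

**Proof.** We group the lags dyadically and apply (F1) to a whole group at once.

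*Step 1: Sums of features.* Put $\bar\Phi_t=\Phi(Z_t)-\mathbb E\Phi(Z_t)$ and $A=1+20\sum_{k\ge1}\alpha(k)$. By (F1), every interval $I$ satisfies
$$
\mathbb E\Big\|\sum_{t\in I}\bar\Phi_t\Big\|^2\le A|I|.
\tag{5}
$$
Since $S_B(\hat f)=\langle h,\sum_{t\in B}\bar\Phi_t\rangle$, this proves (a).

*Step 2: One group of lags.* Time reversal preserves $\alpha(k)$. So take $B=\{1,\dots,b\}$, with $h$ determined by $(Z_t)_{t\le0}$. Write $d_t=\langle h,\bar\Phi_t\rangle$, so that $|d_t|\le2\varepsilon$. For $u\in B$ and $\ell\in\{1,2,4,\dots\}$, define
$$
\xi=d_uh,\qquad \zeta=\sum_{t\in B\cap[u+\ell,\,u+2\ell)}\bar\Phi_t.
$$
The variable $\xi$ is determined by times up to $u$ and has norm at most $2\varepsilon R$. The variable $\zeta$ is centred and is determined by times from $u+\ell$ onwards.

Let $\xi'$ be a copy of $\xi$ independent of the process. Then $\mathbb E\langle\xi',\zeta\rangle=0$. The bound on $\hat f$ holds at every $z$, so both $|\langle\xi,\zeta\rangle|$ and $|\langle\xi',\zeta\rangle|$ are at most $4\varepsilon^2\ell$.

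Split $\mathbb E\langle\xi-\xi',\zeta\rangle$ according to whether $\|\zeta\|\le\lambda$. Apply (F1) to $\xi$ and $\zeta\mathbf 1\{\|\zeta\|\le\lambda\}$. On the complement, use (5) and Markov's inequality. This gives
$$
|\mathbb E\langle\xi,\zeta\rangle|\le20\,\alpha(\ell)\,\varepsilon R\lambda+8\varepsilon^2\ell\cdot\frac{A\ell}{\lambda^2}.
$$
Optimising over $\lambda$, and also using the bound $4\varepsilon^2\ell$, we obtain
$$
|\mathbb E\langle\xi,\zeta\rangle|\le C\varepsilon^2\min\Big\{\ell,\ \big(\ell\,\alpha(\ell)R/\varepsilon\big)^{2/3}\Big\}.
\tag{6}
$$

*Step 3: Summation.* Let $\ell_0=(R/\varepsilon)^{2/(2r+1)}\ge1$. The dyadic values $\ell\le\ell_0$ sum to at most $2\ell_0$. For $\ell>\ell_0$, the second entry of the minimum is at most $C\ell_0(\ell_0/\ell)^{2(r-1)/3}$. These terms sum to at most $C\ell_0$, because $r>1$. Therefore
$$
\mathbb E S_B(\hat f)^2=\sum_u\mathbb Ed_u^2+2\sum_u\sum_\ell\mathbb E\langle\xi,\zeta\rangle\le Cb\,\varepsilon^2\ell_0.\qquad\blacksquare
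$$

### 4.4 Lemma 2: Recovering a Block from Its Two Sides

**Lemma 2.** For every positive sequence $(a_k)$, there is a stationary process with the null marginal and $\rho(k)\le a_k$ such that, whenever $u<t<v$, the pair $(Y_u,Y_v)$ determines $(X_t,W_t)$ almost surely.

**Proof.** We may assume that $(a_k)$ is nonincreasing and at most $1$.

*Step 1: Construction.* Take $(X_t,U_t)$ independent and identically distributed with the required law. Encode it as $\pi_t\in[0,1]$ by a fixed Borel isomorphism, and write $\pi=(\pi_t)_{t\in\mathbb Z}$. Given $\pi$, draw independent pairs of fair signs $(\chi_n^{utv},\tilde\chi_n^{utv})$, one for each $u<t<v$ and $n\ge1$, with
$$
\mathbb E[\chi_n^{utv}\tilde\chi_n^{utv}\mid\pi]=a_{v-u}\,\pi_t.
$$
Store $\chi_n^{utv}$ at time $u$ and $\tilde\chi_n^{utv}$ at time $v$. Let the binary digits of $|Y_u|$ list the signs stored at time $u$, in a fixed order of the relative indices. Give $Y_u$ an independent fair sign.

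The process is stationary. The signs stored at one time belong to different pairs, so they are independent and fair given $\pi$. This gives the null marginal.

*Step 2: Recovery.* By the strong law, the averages over $n$ of $\chi_n^{utv}\tilde\chi_n^{utv}$ converge to $a_{v-u}\pi_t$. They are computable from $Y_u$ and $Y_v$.

*Step 3: Mixing.* Let $F$ and $G$ be square-integrable functions of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$. Given $\pi$, a pair is shared between past and future only if $u\le0$ and $v\ge k$. Its maximal correlation is then $a_{v-u}\pi_t\le a_k$. By (F3) and Cauchy–Schwarz,
$$
|\mathbb E\operatorname{Cov}(F,G\mid\pi)|\le a_k\sqrt{\operatorname{Var}F\,\operatorname{Var}G}.
$$
A pair stored wholly in the past has $t<0$. A pair with only one member in the past contributes a fair sign, whatever $\pi$ is. Hence $\mathbb E[F\mid\pi]$ depends only on $(\pi_t)_{t\le0}$. Likewise $\mathbb E[G\mid\pi]$ depends only on $(\pi_t)_{t\ge k}$. These conditional means are independent, so $\rho(k)\le a_k$. $\blacksquare$

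**Remark 2.** In this process, $W_t$ is a fair coin independent of $X_t$ and of the whole past. Also, $Y_t$ has mean zero given $X_t$, $W_t$ and the past. Sequential randomisation therefore does not rescue pooling.

### 4.5 Lemma 3: Predicting a Block from One Side

**Lemma 3.** Let $(M_j)_{j\ge1}$ be a nondecreasing, unbounded sequence of positive integers, and put $j_k=\min\{j:M_j\ge k\}$. There is a stationary process with the null marginal and the following properties.

(a) For every $k\ge1$,
$$
\rho(k)^2\le\sum_{j\ge j_k}2^{j-j_k}\frac{M_j}{N_j}.
$$

(b) Let $M_j\ge T$, and let $I\subset\{1,\dots,T\}$ be nonempty. From $(Y_u)_{u\in I}$ one can compute signs $\sigma$ at scale $j$ with the following property. For any block $B$ lying wholly after or wholly before $I$, the average $b^{-1}\sum_{t\in B}U_tf_\sigma(X_t)$ has variance at most $b^{-1}+2^{-j}$. Its mean is
$$
\frac2\pi\|\varphi\|_{L^1}\arcsin\sqrt{|I|/M_j}
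$$
if $B$ comes after $I$, and zero if $B$ comes before $I$.

**Proof.** Take all $U_t$ and $Y_t$ independent, with the required laws. By a fixed measurable map, turn $Y_t$ into an array of independent standard Gaussians $\gamma_t(j,c)$, indexed by scales $j$ and cells $c$ of scale $j$. Put
$$
H_t(j,c)=\sum_{l=1}^{M_j}\gamma_{t-l}(j,c).
$$
We define $X_t$ through its binary digits. Call digit $2j+1$ of its first coordinate the *special digit* of scale $j$, for $j\ge1$. All other digits are *free*: they are fair signs, independent of each other and of all $U$ and $Y$. Recursively in $j$, set the special digit of scale $j$ equal to
$$
U_t\operatorname{sign}H_t\big(j,c_j(X_t)\big).
\tag{7}
$$
This is well defined, because $c_j(X_t)$ involves only the first $2j$ digits of each coordinate.

The process is stationary. The sign (7) is fair given $U_t$, $Y_t$, the free digits and the arrays of lower scales. Thus $X_t$ is uniform and independent of $(U_t,Y_t)$, which gives the null marginal. Parts (a) and (b) are verified in Appendix A.1. $\blacksquare$

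### 4.6 Proof of Theorem 1

**Part (i).** Sup norms here are taken over $\operatorname{supp}(X_t)\times\{0,1\}\times[-1,1]$. Give any $N$-dimensional space of bounded functions the Euclidean norm from (F2). Evaluation at a point is then a functional of norm at most $1$, so Lemma 1 applies with $R=\varepsilon\sqrt N$. Hence, if $\hat f$ lies in that space, is computed from one fit, and has $\|\hat f\|_\infty\le\varepsilon$, then
$$
\|S_B(\hat f)\|_2\le C\sqrt b\,\varepsilon N^{1/(2m)}.
\tag{8}
$$
This uses Lemma 1(a) for pooled fits and Lemma 1(b) for one-sided fits.

There are at most $2K$ fits, so it suffices to treat one. Put $\Delta=\psi_{\hat\theta}-\psi_\theta$. By A4, $\Delta$ is a combination of $1,w,y,wy$ whose coefficient functions lie in a fixed ball $\mathcal C^s(L')$. On each dyadic cube of side $2^{-i}$, replace these coefficients by their Taylor polynomials of degree $\lceil s\rceil-1$. Call the result $\Delta_i$. These approximations lie in nested deterministic spaces of dimension at most $C2^{ip}$, and $\|\Delta-\Delta_i\|_\infty\le C2^{-is}$.

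Suppose $\|\Delta\|_\infty\le C2^{-i_0s}$. Write
$$
\Delta=\Delta_{i_0}+\sum_{i=i_0+1}^J(\Delta_i-\Delta_{i-1})+(\Delta-\Delta_J).
$$
Bound the last term by its sup norm and all the others by (8). Then
$$
\|S_B(\Delta)\|_2\le C\sqrt b\sum_{i=i_0}^J2^{-ip\{\kappa-1/(2m)\}}+Cb\,2^{-Jp\kappa}.
$$
If $m\kappa\le1/2$, take $i_0=0$ and $2^{Jp}\asymp b^m$. If $m\kappa>1/2$, take $2^{-i_0s}\asymp\varepsilon$ and let $J\to\infty$. Dividing by $T$ gives the three bounds.

It remains to treat $L^2(P)$-consistent fits. The set $\Theta$ is compact in the sup norm, and two of its members at $L^2(P)$ distance zero agree on the support. So $L^2(P)$ consistency implies uniform consistency on the support. Fix $\varepsilon>0$, and replace a fit by $\theta$ whenever its uniform error exceeds $\varepsilon$. The modified fit uses the same training data and equals the original with probability tending to one. Apply the third bound and let $\varepsilon\to0$.

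**Part (ii).** Let $j$ be the smallest scale with $N_j\ge T^m$, so that $N_j\le4^pT^m$. The learner returns $(1/2,f,f)$ with $f=c_0N_j^{-\kappa}f_\sigma$. By (4), it satisfies A4 and the stated accuracy. By (3), $\Lambda_T$ equals $-2c_0N_j^{-\kappa}$ times a weighted mean of the block averages $b^{-1}\sum_{t\in B}U_tf_\sigma(X_t)$. We show that this mean exceeds a positive constant with probability tending to one.

*Pooled scheme.* Use Lemma 2, lowering $a_k$ to at most $k^{-r}$. For a block with an empty side, take $\sigma=0$. For every other block, recover $(X_t,U_t)_{t\in B}$ from the training data. If $X_t$ is the only covariate of the block in cell $c$, set $\sigma_c=U_t\operatorname{sign}\varphi(y_j(X_t))$. Set the remaining $\sigma_c$ to zero. The block average becomes
$$
\frac1b\sum_{t\in B}|\varphi(y_j(X_t))|\,\mathbf 1\{X_t\text{ is alone in its cell}\}.
$$
The $X_t$ are independent and uniform, so its mean is at least $(1-b/N_j)\|\varphi\|_{L^1}\ge\frac23\|\varphi\|_{L^1}$. Moving one covariate changes at most three summands, so its variance is $O(1/b)$ by the Efron–Stein inequality. At least one of the $K$ blocks is of this kind, and the claim follows.

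*Side-by-side scheme.* Use Lemma 3 with $M_i=\lfloor N_i^{1/m}\rfloor$ at every scale $i$. Then $M_i/N_i\le N_i^{-2r/m}$, $N_{j_k}\ge k^m$ and $2r/m>2/3$. Hence
$$
\rho(k)^2\le k^{-2r}\sum_{n\ge0}2^n4^{-2n/3}\le5k^{-2r}.
$$
At the chosen scale, $T\le M_j\le4^pT$. Use the signs of Lemma 3(b) for every fit. All block averages have nonnegative means and vanishing variances. Some block has $|I_B^-|\ge b$. Its past fit has weight at least $1/K$ within that block, and its block average has mean at least $\frac2\pi\|\varphi\|_{L^1}(4^pK)^{-1/2}$. The claim follows. $\blacksquare$

**Remark 3 (Some restriction on the learner is necessary).** In Lemma 3, let $M_j$ start at $1$ and grow in unit steps, with long pauses between steps. Then $\rho(k)^2\le\sum_{j\ge j_k}j2^{-j}$, which can be made smaller than any prescribed positive sequence for $k\ge2$. Choose $j$ with $M_j=T$, and return $f=\varepsilon_Tf_\sigma$ for any $\varepsilon_T\to0$. The leakage has order $\varepsilon_T$. Thus no strong mixing rate protects even side-by-side fitting against unrestricted learners.

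## 5 Discussion

### 5.1 Limitations

**Worst-case examples.** The constructions store infinitely many bits in one outcome, and the learners are designed to read them. They rule out theorems based only on strong mixing, accuracy and insufficient smoothness. They do not affect guard-band analyses of $\beta$-mixing models.

**Range of the upper bounds.** We assume bounded outcomes, fixed $K$ and $p$, and $r>1$. Theorem 1 and Corollary 2 do not cover discontinuous learners such as trees. At the threshold itself, root-$T$ inference fails, but the upper and lower rates differ by a logarithm.

**Conformal quantiles.** The sharp rates concern averages of pseudo-outcomes. The distribution function of the conformity scores involves indicators, and we do not determine its leakage rate.

### 5.2 Summary

Under strong mixing, the width of the guard band does not affect the worst-case leakage rate for Hölder learners. Pooling the two sides gives the rate of no splitting. Fitting them separately improves the exponent by exactly the factor $2r+1$, at the cost of one extra fit per block.

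## Appendix A Proof Details

### A.1 Completion of the Proof of Lemma 3

**An auxiliary inequality.** The following is an elementary, non-adaptive form of the revealment bound of Schramm and Steif (2010). Let $\Gamma=(\Gamma(1),\dots,\Gamma(N))$ have independent coordinates and be independent of $\omega$. Suppose a square-integrable variable $G(\omega,\Gamma)$ depends on $\Gamma$ only through the coordinates in a set $Q(\omega)$. Then
$$
\operatorname{Var}\mathbb E[G\mid\Gamma]\le\max_c\mathbb P(c\in Q)\,\operatorname{Var}G.
\tag{9}
$$
To prove this, let $\delta_c$ be the martingale differences of $G$ as $\Gamma(1),\dots,\Gamma(N)$ are revealed after $\omega$. Each $\delta_c$ vanishes on $\{c\notin Q\}$. By Cauchy–Schwarz,
$$
\mathbb E[\delta_c\mid\Gamma]^2\le\mathbb P(c\in Q)\,\mathbb E[\delta_c^2\mid\Gamma].
$$
The variables $\mathbb E[\delta_c\mid\Gamma]$ are the martingale differences of $\mathbb E[G\mid\Gamma]$. Take expectations, sum over $c$, and use $\sum_c\mathbb E\delta_c^2\le\operatorname{Var}G$.

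**Part (a).** Let $G$ be a square-integrable function of $(Z_t)_{t\ge k}$. Let $\omega$ collect $U_t$, $Y_t$ and the free digits at all times $t\ge1$. Put $\Gamma_j(c)=(\gamma_u(j,c))_{u\le0}$.

For $t\ge k$, the sum $H_t(j,c)$ involves a time $u\le0$ only if $t\le M_j$, which requires $j\ge j_k$. So $G$ is a function of $\omega$ and $\Gamma=(\Gamma_j)_{j\ge j_k}$. Since $\omega$ is independent of everything generated up to time $0$, any past variable $F$ satisfies
$$
\operatorname{Cov}(F,G)=\operatorname{Cov}(F,\mathbb E[G\mid\Gamma]).
$$
It therefore suffices to bound $\operatorname{Var}\mathbb E[G\mid\Gamma]$.

Fix $j\ge j_k$ and condition on the other scales $\Gamma_{-j}$. Then $G$ depends on $\Gamma_j$ only through the cells in
$$
Q_j=\{c_j(X_t):k\le t\le M_j\},
$$
and $Q_j$ does not depend on $\Gamma_j$.

For $t\ge k$, the free digits of $X_t$ and its special digits of scales below $j_k$ are functions of $\omega$. They are independent fair signs. They include all but $j-j_k$ of the $2jp$ digits that specify $c_j(X_t)$. Consequently
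$$
\mathbb P(c\in Q_j\mid\Gamma_{-j})\le2^{j-j_k}M_j/N_j.
$$
Apply the Efron–Stein inequality across scales, and then (9) conditionally on each $\Gamma_{-j}$:
$$
\operatorname{Var}\mathbb E[G\mid\Gamma]
\le\sum_{j\ge j_k}\mathbb E\operatorname{Var}\big(\mathbb E[G\mid\Gamma]\,\big|\,\Gamma_{-j}\big)
\le\operatorname{Var}G\sum_{j\ge j_k}2^{j-j_k}\frac{M_j}{N_j}.
$$

**Part (b).** Set $\sigma_c=\operatorname{sign}\sum_{u\in I}\gamma_u(j,c)$, and abbreviate $c_j(X_t)$ to $c(t)$. The special digit of scale $j$ is the first digit of the first coordinate of $y_j(X_t)$. So (7) gives
$$
U_tf_\sigma(X_t)=\sigma_{c(t)}\cdot\operatorname{sign}H_t(j,c(t))\cdot|\varphi(y_j(X_t))|.
\tag{10}
$$
Let $\mathcal G$ be generated by all the $U_t$, all free digits in positions at most $2j$, and all arrays of scales below $j$. The cells $c(t)$ are $\mathcal G$-measurable, and the arrays of scale $j$ are independent of $\mathcal G$. Given $\mathcal G$ and those arrays, the digits on which $|\varphi(y_j(X_t))|$ depends are independent and fair. This last factor therefore has conditional mean $\|\varphi\|_{L^1}$.

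Given $\mathcal G$, the other two factors are signs of centred, jointly Gaussian variables. If $I$ precedes $B$, then $I\subset[t-M_j,t-1]$ and the correlation is $\sqrt{|I|/M_j}$. If $I$ follows $B$, it is zero. Signs of Gaussians with correlation $\varrho$ have mean product $(2/\pi)\arcsin\varrho$. Hence (10) has the stated mean, even conditionally on $\mathcal G$.

Given $\mathcal G$, the variable (10) uses only the remaining free digits of $X_t$ and array entries indexed by $c(t)$ or its subcells. Two such variables are therefore conditionally independent when their cells differ. For $t\ne t'$, equal cells require at least $j$ free digits to agree, which has probability at most $2^{-j}$. The variables are bounded by $1$ and have constant conditional means, so their covariance is at most $2^{-j}$. This gives the variance bound. $\blacksquare$

### A.2 Proofs of the Corollaries

**Corollary 1.** The sequence $\psi_\theta(Z_t)$ is bounded and stationary, with mean $\bar\tau$ and summable strong mixing coefficients. Such a sequence obeys the central limit theorem with its long-run variance (Ibragimov, 1962). If $m\kappa>1/2$, the other two terms in (1) are $o_p(T^{-1/2})$, by (2) and Theorem 1(i).

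If $m\kappa\le1/2$, use Theorem 1(ii). The product bias is zero, and $\hat\tau_T$ lies at least $cT^{-1/2}$ below the oracle average with probability tending to one. It therefore cannot share the oracle's limit law. $\blacksquare$

**Corollary 2.** By time reversal, consider one fit trained before $B=\{1,\dots,b\}$. Approximate $\psi_{\hat\theta}-\psi_\theta$ uniformly within $1/T$ by a function $\hat f$ whose four coefficient functions are constant on the cells of a grid. This changes $S_B$ by at most $2$. Both $\hat f$ and $(\hat f-P\hat f)^2$ are bounded and lie in deterministic spaces of dimension polynomial in $T$.

Put $d_t=\hat f(Z_t)-P\hat f$ and $\ell_0=C\log T$, with $C$ large. By (F1), (F2) and geometric mixing,
$$
|\mathbb Ed_ud_t|\le T^{-2}\quad(t-u\ge\ell_0),
\qquad
\mathbb Ed_u^2\le\mathbb E\,P\hat f^2+T^{-2}\quad(u\ge\ell_0).
$$
For the remaining pairs, use $2|d_ud_t|\le d_u^2+d_t^2$. Since $P\hat f^2\le C\|\hat\theta-\theta\|_{L^2(P)}^2+2T^{-2}$,
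$$
\mathbb ES_B(\hat f)^2\le C\ell_0\big(\ell_0+T\,\mathbb E\|\hat\theta-\theta\|_{L^2(P)}^2\big)=o(T).\qquad\blacksquare
$$

**Corollary 3.** Use Lemma 2, lowering $a_k$ to at most $k^{-r}$. Take $\hat e=1/2$ and $\hat\tau=\hat\mu_1-\hat\mu_0$. On a block with training data on both sides, recover the points $(X_t,W_t)$; their covariates are almost surely distinct. Set $\hat\mu_{1-W_t}(X_t)=-3U_t$, and set every other value of $\hat\mu_0$ and $\hat\mu_1$ to zero. On the other blocks, return the true nuisance.

Each fit differs from the truth at finitely many points, so all $L^2(P)$ errors vanish. At every time $t$,
$$
\hat\psi_t-\hat\tau(X_t)=2U_tY_t,
$$
exactly as for the oracle. The scores, and hence all half-widths and coverage indicators, are unchanged. The scores are at most $2$, so every finite half-width is at most $2$. On the recovered blocks $\hat\tau(X_t)=3$, whereas $\tau(X_t)=0$. $\blacksquare$
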